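# The Exact Robustness of Unbalanced CO-Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced CO-optimal transport (UCOOT) aligns the samples and the features of two datasets and may discard mass that is expensive to match. Its robustness rests on an upper bound of Tran et al. for the value of the problem when one dataset is contaminated. We show that this bound fails when little mass is transported, and we replace it with an exact description. Allowing outliers among the samples and features of both datasets, we determine the smallest and the largest contaminated value compatible with a given clean value. We also determine how poorly an optimal contaminated alignment can perform on the clean data, which gives its exact breakdown point. For outliers that are far from the data, the errors decay exponentially in their cost. All the inequalities extend to the unbalanced Gromov-Wasserstein divergence.

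## Introduction

Optimal transport (OT) is a standard way to compare distributions on a common space. The Gromov-Wasserstein (GW) distance (Mémoli 2011) removes the need for a common space, and CO-optimal transport (COOT) (Redko et al. 2020) compares rectangular data matrices by coupling their rows and their columns at once. All three must move every unit of mass, so a few corrupted observations can dominate their value.

Penalizing the marginals with a Kullback-Leibler (KL) divergence leads to unbalanced OT (UOT) (Liero, Mielke, and Savaré 2018), unbalanced GW (UGW) (Séjourné, Vialard, and Peyré 2021) and UCOOT (Tran et al. 2023). The main theorem of Tran et al. bounds UCOOT from above when the source is contaminated. It leaves three questions open: (1) how much can outliers really increase the value; (2) how much can they decrease it; (3) is the resulting alignment still useful for the clean data? We give the exact worst-case answer to each.

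**Related work.** Fatras et al. (2021) bound UOT from above under a single Dirac outlier, and Tran et al. (2023) build on their argument. For UGW with both inputs contaminated, Kong et al. (2023) give an upper bound in terms of the clean balanced GW cost. Jacobs et al. (2026) treat semi-relaxed OT, using the fact that discarding a fraction $\varepsilon$ of the mass costs at most $-\log(1-\varepsilon)$ in KL divergence. Our upper bound combines these ideas with an optimization of the total mass. Fatras (2022) observed that robust OT does transport outliers that lie close to the target, and our lower bound quantifies this effect.

Minimax guarantees are known for partial transport as an estimator of balanced OT (Nietert, Cummings, and Goldfeld 2022) and of GW (Gong, Nietert, and Goldfeld 2025). Antony Oliver, Hartman, and Needham (2025) prove perturbation bounds for conic GW, and González-Sanz and Avella Medina (2026) study the breakdown of balanced transport maps. These results concern other functionals. We know of no earlier sharp two-sided bound or breakdown point for UCOOT.

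| | Fatras et al. (2021) | Tran et al. (2023) | Kong et al. (2023) | This paper |
|---|---|---|---|---|
| Functional | UOT | UCOOT | UGW | UCOOT |
| Contaminated inputs | one | one | both | both |
| Upper bound | yes | see Prop. 2 | through GW | exact (Thm. 1) |
| Lower bound | no | no | no | exact (Thm. 2) |
| Guarantee on alignments | no | no | no | exact (Thm. 3) |

*Table 1: Contamination bounds for KL-penalized transport.*

**Contributions.** Theorem 1 corrects and sharpens the bound of Tran et al. It is tight for every bounded clean pair, and remote outliers reach it exponentially fast. The main contributions are Theorems 2 and 3. They show that one scalar function, independent of the data, governs both the lowest possible value and the worst possible alignment. A single family of finite matrices proves that neither statement can be improved.

**Notations.** All spaces are Polish. We write $m(\pi)$ for the mass of a measure and $\pi_{\#1},\pi_{\#2}$ for its marginals. We set $\mathrm{KL}(\rho|\nu)=\int\log\frac{d\rho}{d\nu}\,d\rho-m(\rho)+m(\nu)$ if $\rho\ll\nu$, and $+\infty$ otherwise. The divergence between Bernoulli laws is
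$$\mathrm{kl}(x|t)=x\log\tfrac xt+(1-x)\log\tfrac{1-x}{1-t}.$$
Its one-sided version $\mathrm{kl}_+(x|t)$ equals $\mathrm{kl}(x|t)$ if $x>t$ and $0$ otherwise. It is nondecreasing in $x$ and nonincreasing in $t$.

An index $i=(k,a)$ specifies the source or the target, $k\in\{1,2\}$, and samples or features, $a\in\{s,f\}$. We write $\mu_i$ and $\mu_k^a$ interchangeably, and likewise for other indexed quantities. Given $\lambda_1,\lambda_2>0$, put $\Lambda=\lambda_1+\lambda_2$, $\lambda_i=\lambda_k$ and $\theta_i=\theta_k=\lambda_k/\Lambda$.

## Unbalanced CO-Optimal Transport (UCOOT)

We use the framework of Tran et al. (2023), with probability weights as in their robustness analysis.

**Definition 1 (UCOOT).** Fix $p\ge1$. A sample-feature space $\mathbb X_k$ consists of probability spaces $(\mathcal X_k^s,\mu_k^s)$ and $(\mathcal X_k^f,\mu_k^f)$ and an interaction $\xi_k\in L^p(\mu_k^s\otimes\mu_k^f)$. With $C=|\xi_1(x_1^s,x_1^f)-\xi_2(x_2^s,x_2^f)|^p$, the value $U=\mathrm{UCOOT}(\mathbb X_1,\mathbb X_2)$ is the infimum of
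$$\iint C\,d\pi^s d\pi^f+\sum_{k=1}^2\lambda_k\mathrm{KL}(\pi^s_{\#k}\otimes\pi^f_{\#k}\,|\,\mu_k^s\otimes\mu_k^f)\tag{1}$$
over nonnegative measures $\pi^a$ on $\mathcal X_1^a\times\mathcal X_2^a$ with equal finite masses.

**From plans to alignments.** An *alignment* is a pair $\gamma=(\gamma^s,\gamma^f)$ of such measures with mass one. Its four marginals are $\gamma_i=\gamma^a_{\#k}$. Define
$$E(\gamma)=\iint C\,d\gamma^sd\gamma^f+\sum_i\lambda_i\mathrm{KL}(\gamma_i|\mu_i),\qquad J=\inf_\gamma E(\gamma),\qquad A=e^{-J/\Lambda}.$$
Product couplings show that $J<\infty$. The next statement is the usual optimization of the mass in KL-penalized transport; compare Liero, Mielke, and Savaré (2018) and Séjourné, Vialard, and Peyré (2021).

**Proposition 1.** *For every alignment $\gamma$, the minimum of (1) over the plans $M\gamma$, $M\ge0$, is $\Lambda(1-e^{-E(\gamma)/\Lambda})$. Hence $U=\Lambda(1-A)$, and the optimal plans are $\sqrt A\,\gamma$, where $\gamma$ minimizes $E$.*

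Bounds on $U$, $J$ and $A$ are therefore interchangeable. All proofs are in the Appendix.

## Robustness of UCOOT and of its alignments

We let each of the four marginals follow the contamination model of Huber (1964).

**Assumption 1.** For each $i$, let $\alpha_i\in(0,1]$ and $\varepsilon_i=1-\alpha_i$. Suppose that some $\varepsilon_i$ is positive and that $\alpha_1^a+\alpha_2^a>1$ for both $a$. The contaminated weights are
$$\widetilde\mu_i=\alpha_i\mu_i+\varepsilon_i\eta_i\quad\text{on }\mathcal X_i\sqcup\mathcal O_i,$$
where $\eta_i$ is a probability measure on a set $\mathcal O_i$ of outliers, absent if $\varepsilon_i=0$. The interactions are extended in an arbitrary measurable way. We write $\widetilde U,\widetilde E,\widetilde J,\widetilde A$ for the contaminated quantities.

Let $\Delta_-$ and $\Delta_+\in[0,\infty]$ be the infimum and the supremum of $C$ over quadruples with at least one outlier coordinate. Put
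$$L=\sum_i\lambda_i\log\frac1{\alpha_i},\qquad\beta=e^{-L/\Lambda}=\prod_i\alpha_i^{\theta_i},\qquad R=e^{-\Delta_-/\Lambda}\sum_i\varepsilon_i^{\theta_i}.$$

The disjoint union only labels the outliers. If $\eta_i$ and $\mu_i$ overlap, labelling leaves $\widetilde U$ unchanged (see the Appendix). The model of Tran et al. is the case $\alpha_2^s=\alpha_2^f=1$, with compact supports and continuous interactions. Write $\alpha=\alpha_1^s\alpha_1^f$, $M=\sqrt A$, $\delta=2\Lambda(1-\alpha)$, $K=M+U/M+\delta$ and $\Delta_\infty=\max C$. Their Theorem 1 asserts that
$$\widetilde U\le\alpha U+\delta M\Big[1-\exp\Big(-\frac{\Delta_\infty(1+M)+K}{\delta M}\Big)\Big].\tag{2}$$

**Proposition 2 (The earlier bound fails for small mass).** *If $M\le\sqrt2-1$, then (2) is false for the contamination $\eta_1^a=\mu_1^a$.*

For instance, the $1\times1$ matrices $(0)$ and $(2)$, with $p=2$ and $\lambda_1=\lambda_2=1$, have $M=1/e$. The qualitative conclusion of Tran et al. is nevertheless correct, and it holds in the following sharp form.

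**Theorem 1 (Largest contaminated value).** *Under Assumption 1, let $\beta_+=\prod_i(\alpha_i+\varepsilon_ie^{-\Delta_+/\lambda_i})^{\theta_i}$. Then*
$$\beta U+\Lambda(1-\beta)-\Lambda R\ \le\ \widetilde U\ \le\ \beta_+U+\Lambda(1-\beta_+)\ \le\ \beta U+\Lambda(1-\beta).$$
*For every clean pair with bounded interactions, the supremum of $\widetilde U$ over contaminations with the given proportions equals $\beta U+\Lambda(1-\beta)$.*

In the model of Tran et al., $\beta=\alpha^{\theta_1}>\alpha$, so Theorem 1 gives $\widetilde U<\alpha U+\delta/2$. The right side of (2) is at least $\alpha U+\delta M(1-e^{-1/M})$, which is larger whenever $M\ge0.63$. For every $M$, no valid bound that is uniform in the outliers can be smaller than ours. The remainder $R$ is also optimal, in the sense that it cannot be multiplied by a universal constant below one.

Outliers that imitate the other dataset lower the value. Their exact effect is described by a small optimization problem.

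**Definition 2 (Contamination profile).** For $u\in[0,1]^4$, let $w_a=\max(u_1^a+u_2^a-1,0)$. For $j\ge0$, define
$$\Phi(j)=\min_{u,c,t}\ \underbrace{\sum_i\lambda_i\mathrm{kl}(u_i|\alpha_i)}_{G(u)}+\underbrace{w_sw_f\,c+\sum_{i=(k,a)}\lambda_iu_i\,\mathrm{kl}_+\Big(\frac{w_a}{u_i}\Big|\,t_i\Big)}_{H(u,c,t)}.\tag{3}$$
The minimum is over $u\in[0,1]^4$, $c\ge0$ and $t\in(0,1]^4$ with $c+\sum_i\lambda_i\log(1/t_i)=j$. A summand of $H$ with $u_i=0$ is zero.

Here $u_i$ is the clean share of the $i$-th marginal of an alignment, and $w_a$ is the mass that must then join two clean points. The constraint splits the clean value $j$ into a transport cost and four marginal penalties.

**Theorem 2 (Exact range of the contaminated value).** *Under Assumption 1,*
$$\Phi(J)\le\widetilde J\le J+L.$$
*For all $p$, $\lambda$ and $(\alpha_i)$, the closure of the set of pairs $(J,\widetilde J)$ realized by finite weighted matrices is exactly $\{(j,y):j\ge0,\ \Phi(j)\le y\le j+L\}$.*

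*If only the marginal $i$ is contaminated, then*
$$e^{-\Phi(J)/\Lambda}=\begin{cases}\alpha_i^{\theta_i}A+\varepsilon_i^{\theta_i}\big(1-A^{1/(1-\theta_i)}\big)^{1-\theta_i}&\text{if }A\le\alpha_i^{1-\theta_i},\\[2pt]1&\text{otherwise.}\end{cases}\tag{4}$$

The two directions have different orders. If $\lambda_1=\lambda_2$, a proportion $\varepsilon$ of outliers raises UCOOT by $O(\Lambda\varepsilon)$, but it can lower it by an amount of order $\Lambda\sqrt\varepsilon$. An upper bound alone thus misses the larger effect.

Theorem 2 also covers an adversary who deletes data as well as adding it.

**Corollary 1 (Total variation contamination).** *Let two pairs of sample-feature spaces have the same interactions, and weights with $\sup_S|\mu_i(S)-\mu_i'(S)|\le\varepsilon_i$. Their values satisfy*
$$|U-U'|\le\Lambda\sum_i\varepsilon_i^{\theta_i},\qquad J'\ge\Phi\big(\max(J-L,0)\big).$$
*For $J\ge L$, the second bound is approached by finite matrices.*

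We now turn to the alignments. The *clean part* $\gamma^\circ$ of a contaminated alignment $\gamma$ is obtained by conditioning each $\gamma^a$ on $\mathcal X_1^a\times\mathcal X_2^a$. If one of these sets has mass zero, we set $E(\gamma^\circ)=\infty$. By Proposition 1,
$$U^\circ=\Lambda\big(1-e^{-E(\gamma^\circ)/\Lambda}\big)\in[U,\Lambda]$$
is the clean objective (1) of $\gamma^\circ$ after optimal rescaling. The upper end $\Lambda$ is the objective of the zero plan. Let $\Psi(y)=\sup\{j\ge0:\Phi(j)\le y\}$.

**Theorem 3 (Exact robustness of alignments).** *Under Assumption 1, let $\gamma$ minimize $\widetilde E$, or merely satisfy $\widetilde E(\gamma)\le J+L$.*

1. *We have $E(\gamma^\circ)\le\Psi(J+L)$.*
2. *This is best possible. For every $j\ge0$ and $y<\Psi(j+L)$, there are finite instances with clean value arbitrarily close to $j$ in which every minimizer of $\widetilde E$ satisfies $y\le E(\gamma^\circ)<\infty$.*
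3. *Let $v$ be the mass that $\gamma^s\otimes\gamma^f$ gives to quadruples containing an outlier. Then*
$$U^\circ-U\le\frac{\Lambda R}{\beta},\qquad v\le\frac{eR}{\beta A}.$$

By part 3, remote outliers receive exponentially little mass and have an exponentially small effect on the quality of the alignment. Parts 1 and 2 need no separation, and they locate the point where all guarantees end.

**Corollary 2 (Breakdown point).** *Let*
$$B=\max_{a\in\{s,f\}}\Big[(\alpha_1^a)^{\theta_1}(\varepsilon_2^a)^{\theta_2}+(\varepsilon_1^a)^{\theta_1}(\alpha_2^a)^{\theta_2}\Big].$$
*If $\beta A>B$, then $\Psi(J+L)<\infty$, so $U^\circ$ stays away from $\Lambda$ uniformly in the outliers. If $\beta A\le B$, there are finite instances with clean values tending to $J$ along which $U^\circ\to\Lambda$ for every choice of optimal alignments.*

**Remark 1 (UGW).** The inequalities above also hold for UGW, where samples and features coincide and $\gamma^s=\gamma^f$. Indeed, the operations on alignments in their proofs preserve this constraint. We claim sharpness only for UCOOT. For outliers singular to the clean measures, the UGW bound of Kong et al. (2023) reads $\widetilde U\le\mathrm{GW}+L$, where $\mathrm{GW}$ is the clean balanced cost. Theorem 1 gives the stronger $\widetilde U\le\Lambda(1-e^{-(J+L)/\Lambda})$, with $J\le\mathrm{GW}$.

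## Numerical aspects

**Evaluating the bounds.** Problem (3) has nine scalar variables, whatever the size of the data. Table 2 solves $\beta A=B$ when the clean datasets match perfectly. In its first row, (4) and Theorem 3 give the sharp bound $U^\circ\le2\varepsilon\Lambda$ for $\varepsilon<1/2$.

| Marginals contaminated at level $\varepsilon$ | Equation | Breakdown point |
|---|---|---|
| Source samples | $1-\varepsilon=\varepsilon$ | $1/2$ |
| Source samples and features | $(1-\varepsilon)^2=\varepsilon$ | $(3-\sqrt5)/2$ |
| Source and target samples | $1-\varepsilon=4\varepsilon$ | $1/5$ |
| All four | $(1-\varepsilon)^3=4\varepsilon$ | $\approx0.152$ |

*Table 2: Worst-case breakdown points for $U=0$ and $\lambda_1=\lambda_2$.*

**Inexact solvers.** Block-coordinate descent need not find a global minimizer. Lemma 3 below holds for every alignment, so an output with $\widetilde E(\gamma)\le\widetilde J+\kappa$ still satisfies $E(\gamma^\circ)\le\Psi(J+L+\kappa)$.

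## Discussion and conclusion

We have determined the worst-case effect of sample and feature outliers on the value of UCOOT and on its alignments. Remote outliers inflate the value as much as possible but leave the alignment nearly optimal. The harmful outliers are those that complete a wrong partial matching into a convincing one.

Our guarantees measure an alignment by its clean objective. Bounding its distance to a true correspondence would require an identifiability condition. We also leave open the exact range for UGW between metric spaces and for entropically regularized UCOOT.

# Appendix

## Additional concepts and notations

We use four standard facts about probability measures.

**(F1) Chain rule.** If $\rho$ is carried by $\mathcal X_i$ and $\rho'$ by $\mathcal O_i$, then
$$\mathrm{KL}(u\rho+(1-u)\rho'\,|\,\widetilde\mu_i)=\mathrm{kl}(u|\alpha_i)+u\,\mathrm{KL}(\rho|\mu_i)+(1-u)\,\mathrm{KL}(\rho'|\eta_i).$$

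**(F2) Support bound.** If $\rho(S)=1$, then $\mathrm{KL}(\rho|\nu)\ge-\log\nu(S)$.

**(F3) Log-sum inequality.** For nonnegative numbers $z_r,b_r$ with sums $z,b$, we have $\sum_rz_r\log(z_r/b_r)\ge z\log(z/b)$, with equality if $z_r\propto b_r$. In particular,
$$\min_u\big[\lambda_1\mathrm{kl}(u|x)+\lambda_2\mathrm{kl}(u|y)\big]=-\Lambda\log\big(x^{\theta_1}y^{\theta_2}+(1-x)^{\theta_1}(1-y)^{\theta_2}\big),\tag{5}$$
and the minimum is attained between $x$ and $y$.

**(F4) Mixtures.** For a probability vector $(z_r)$,
$$\mathrm{KL}\Big(\sum_rz_r\rho_r\Big|\,\nu\Big)\ge\sum_rz_r\big(\mathrm{KL}(\rho_r|\nu)+\log z_r\big).$$
This is the superadditivity of $x\log x$, applied to the densities.

**Labelling the outliers.** Suppose that $\mu_i$ and $\eta_i$ live on the same space. Forgetting the labels is a Markov kernel from the labelled mixture to the unlabelled one. Labelling $x$ as clean with probability $\alpha_i\frac{d\mu_i}{d\widetilde\mu_i}(x)$ is a kernel in the opposite direction. Applied independently to the four coordinates, both kernels map alignments to alignments and preserve the transport cost. By data processing, neither increases a KL term. The two problems therefore have the same value.

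## Proofs related to UCOOT

### UCOOT and the transported mass

*Proof of Proposition 1.* For probability measures, $\mathrm{KL}(z\rho|\nu)=z\,\mathrm{KL}(\rho|\nu)+z\log z-z+1$, and KL is additive over products. With $z=M^2>0$, the objective (1) at $M\gamma$ is therefore
$$zE(\gamma)+\Lambda(z\log z-z+1).$$
At $M=0$ it equals $\Lambda$. The unique minimizer is $z=e^{-E(\gamma)/\Lambda}$, with value $\Lambda(1-z)$. ∎

*Proof of Proposition 2.* This contamination leaves the measures unchanged, so $\widetilde U=U=\Lambda(1-M^2)$. The bracket in (2) is less than one. Hence (2) would give $1-M^2<2M$, that is, $M>\sqrt2-1$. ∎

### The largest contaminated value

*Proof of Theorem 1.* By Proposition 1, the inequalities are equivalent to
$$\beta A\le\beta_+A\le\widetilde A\le\beta A+R.$$
The first one is immediate.

**Inserting outliers into a clean alignment.** Draw a quadruple from $\gamma^s\otimes\gamma^f$, where $\gamma$ is a clean alignment. Independently for each $i$, replace the $i$-th coordinate by a draw from $\eta_i$ with probability $1-u_i$. This defines an alignment with marginals $u_i\gamma_i+(1-u_i)\eta_i$. By (F1) and a union bound,
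$$\widetilde J\le E(\gamma)+\sum_i\big[(1-u_i)\Delta_++\lambda_i\mathrm{kl}(u_i|\alpha_i)\big].$$
By (F3), the minimum of the $i$-th bracket is $-\lambda_i\log(\alpha_i+\varepsilon_ie^{-\Delta_+/\lambda_i})$; take $u_i=1$ if $\Delta_+=\infty$. The infimum over $\gamma$ gives $\widetilde A\ge\beta_+A$.

**Splitting a contaminated alignment.** Extend $\widetilde E$ to all probability measures $\Gamma$ on quadruples by
$$\widetilde E(\Gamma)=\int C\,d\Gamma+\sum_{k=1}^2\lambda_k\mathrm{KL}(\Gamma_{\#k}|\widetilde\mu_k^s\otimes\widetilde\mu_k^f),$$
where $\Gamma_{\#k}$ is the joint law of $(x_k^s,x_k^f)$.

Let $\widetilde E(\gamma)<\infty$, and order the four indices. Partition the quadruples into the set $S_0$ of clean ones and the sets $S_i$ of those whose first outlier coordinate is $i$. Let $z_r$ be the mass of $S_r$ under $\gamma^s\otimes\gamma^f$, and let $\Gamma_r$ be the conditional law when $z_r>0$. By (F4),
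$$\widetilde E(\gamma)\ge\sum_rz_r\big(\widetilde E(\Gamma_r)+\Lambda\log z_r\big).$$
We have $\widetilde E(\Gamma_0)=E(\gamma^\circ)+L$ by (F1), and $\widetilde E(\Gamma_i)\ge\Delta_-+\lambda_i\log(1/\varepsilon_i)$ by (F2). Write $v=1-z_0$ and $A^\circ=e^{-E(\gamma^\circ)/\Lambda}\le A$. Two applications of (F3) give
$$\frac{\widetilde E(\gamma)}\Lambda\ \ge\ (1-v)\log\frac{1-v}{\beta A^\circ}+v\log\frac vR\ \ge\ -\log(\beta A^\circ+R).\tag{6}$$
Hence $\widetilde A\le\beta A+R$.

**Sharpness.** On all entries with an outlier index, set $\xi_1=-T$ and $\xi_2=T$. If the clean interactions are bounded, then $\Delta_-\to\infty$ as $T\to\infty$. Thus $R\to0$ and $\widetilde A\to\beta A$. ∎

To see that $R$ is optimal, take a single feature. Let the source have a clean sample with value $0$ and an outlier with value $T+\Delta^{1/p}$. Let the target have samples $0$ and $T$, with weights $t$ and $1-t$. Then $\Delta_-=\Delta$, and $A\to t^{\theta_2}$ as $T\to\infty$. Matching the samples in order and optimizing the two masses by (F3) gives $\widetilde A\ge\beta t^{\theta_2}+(1-t)^{\theta_2}R$. So $(\widetilde A-\beta A)/R$ approaches one as $T\to\infty$ and then $t\to0$.

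### The contamination profile

**Lemma 1.** *The minimum in (3) is attained, and the following hold.*

1. *$\Phi$ is nondecreasing and $1$-Lipschitz, and $\Phi(0)=0$.*
2. *If $j<j'$ and $\Phi(j')>0$, then $\Phi(j)<\Phi(j')$.*
3. *$\Phi(\infty):=\lim_{j\to\infty}\Phi(j)=\min\{G(u):w_sw_f=0\}=-\Lambda\log B\in(0,\infty)$.*

*Proof.* The feasible set is compact, since $c\le j$ and $t_i\ge e^{-j/\lambda_i}$. The objective is lower semicontinuous and is finite at $u=(\alpha_i)$, so the minimum is attained.

*Part 1.* The point $u=(\alpha_i)$, $c=0$, $t_i=1$ gives $\Phi(0)=0$. Let $j<j'$. Increasing $c$ shows that $\Phi(j')\le\Phi(j)+j'-j$. Now let $(u,c,t)$ be a minimizer for $j'$, and put $r=j/j'$. Then $(u,rc,(t_i^r))$ is feasible for $j$, and no term of the objective has increased.

*Part 2.* This rescaling strictly decreases every positive term of $H$. We may therefore assume that $H(u,c,t)=0$ and $G(u)>0$. Put $u^h=(1-h)u+h(\alpha_i)$, so that $G(u^h)\le(1-h)G(u)$ by convexity. It suffices to find a split of $j$ for which $H$ vanishes at $u^h$ for small $h>0$.

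- If $w_sw_f>0$, then $c=0$, $u_i>0$ and $w_a/u_i\le t_i$ for all $i$. For each $i$, either $t_i^r=1$ or $w_a/u_i<t_i^r$. By continuity, the split $(0,(t_i^r))$ works.
- If $w_a=0$, choose $k$ maximizing $u_k^a$. Take $c=0$, $t_k^a=e^{-j/\lambda_k}$ and all other $t_i=1$. If $u_k^a>0$, the ratio $w_a/u_k^a$ at $u^h$ tends to zero with $h$. If $u_k^a=0$, then $w_a$ vanishes at $u^h$ for $h\le1/2$. In both cases $H=0$ for small $h$.

*Part 3.* Let $G_0=\min\{G(u):w_sw_f=0\}$. To minimize $G$ under $u_1^a+u_2^a\le1$, set the other two coordinates to their $\alpha_i$. Since $\alpha_1^a+\alpha_2^a>1$, convexity lets us take $u_2^a=1-u_1^a$. Formula (5) with $x=\alpha_1^a$ and $y=\varepsilon_2^a$ then gives $G_0=-\Lambda\log B$. This is positive because $x\ne y$, and finite because some $\varepsilon_i>0$.

Taking $w_sw_f=0$, $c=j$ and $t_i=1$ shows that $\Phi\le G_0$. Conversely, the inequality $\mathrm{kl}_+(x|t)\ge x\log(1/t)-\log2$ gives $H\ge w_sw_f\,j-2\Lambda\log2$. Hence $w_sw_f\to0$ along minimizers as $j\to\infty$. Compactness and the lower semicontinuity of $G$ give $\lim\Phi\ge G_0$. ∎

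The next lemma says how much divergence can be hidden by mixing a measure with an arbitrary one.

**Lemma 2.** *Let $\rho,\sigma,\mu$ be probability measures with $\sigma\ge x\rho$ for some $x\in(0,1]$, and with $\mathrm{KL}(\sigma|\mu)<\infty$. Then $t=e^{-\mathrm{KL}(\rho|\mu)}$ is positive, and $\mathrm{KL}(\sigma|\mu)\ge\mathrm{kl}_+(x|t)$.*

*Proof.* By (F4), $t>0$. The cases $x\le t$ and $x=1$ are immediate, so let $t<x<1$. Put $g=d\rho/d\mu$ and $b=(x-t)/(1-x)$. The divergence of $\sigma$ from the probability measure $\frac{1+bg}{1+b}\mu$ is nonnegative. Since $\log(1+bg)\ge0$, it follows that
$$\mathrm{KL}(\sigma|\mu)\ge\int\log(1+bg)\,d\sigma-\log(1+b)\ge x\int\log(1+bg)\,d\rho-\log(1+b).$$
The function $y\mapsto\log(1+be^y)$ is convex, and $\int\log g\,d\rho=\log(1/t)$. By Jensen's inequality, the right side is at least $x\log(1+b/t)-\log(1+b)$. This equals $\mathrm{kl}(x|t)$, because $1+b=\frac{1-t}{1-x}$ and $1+\frac bt=\frac{x(1-t)}{t(1-x)}$. ∎

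**Lemma 3.** *Every contaminated alignment satisfies $\widetilde E(\gamma)\ge\Phi(E(\gamma^\circ))$.*

*Proof.* Assume that $\widetilde E(\gamma)<\infty$. Put $u_i=\gamma_i(\mathcal X_i)$ and $\omega_a=\gamma^a(\mathcal X_1^a\times\mathcal X_2^a)$. By inclusion-exclusion, $\omega_a\ge w_a$. If $\omega_s\omega_f=0$, then (F1) and Lemma 1 give $\widetilde E(\gamma)\ge G(u)\ge\Phi(\infty)$.

Otherwise, let $c$ be the transport cost of $\gamma^\circ$, and let $t_i=e^{-\mathrm{KL}(\gamma_i^\circ|\mu_i)}$. The transport cost of $\gamma$ is at least $\omega_s\omega_fc\ge w_sw_fc$, and in particular $c<\infty$. The measure $\gamma_i$ conditioned on $\mathcal X_i$ dominates $(\omega_a/u_i)\gamma_i^\circ$. By (F1), Lemma 2 and the monotonicity of $\mathrm{kl}_+$, we have $t_i>0$ and
$$\mathrm{KL}(\gamma_i|\widetilde\mu_i)\ge\mathrm{kl}(u_i|\alpha_i)+u_i\,\mathrm{kl}_+(w_a/u_i\,|\,t_i).$$
Thus $\widetilde E(\gamma)\ge G(u)+H(u,c,t)$. The triple $(u,c,t)$ is feasible in (3) for $j=E(\gamma^\circ)$. ∎

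### Extremal matrices

We build clean matrices with a good matching of value $j$ and a partial matching of value at least $j'$. The outliers complete the second matching and are useless for the first.

**Lemma 4.** *Let $0\le j\le j'<\infty$ and $\kappa>0$. There are finite contaminated instances, indexed by $T>0$, such that:*

1. *$J_T\to j$ as $T\to\infty$;*
2. *$\widetilde J_T\le\Phi(j')+\kappa$;*
3. *if $\Phi(j')+\kappa<\min(j+L,\Phi(\infty))$, then for large $T$ every minimizer of $\widetilde E_T$ satisfies $j'-\kappa\le E_T(\gamma^\circ)<\infty$.*

*Proof.* Let $(u,c,t)$ be a minimizer in (3) for $j'$. Put $x_i=w_a/u_i$, with $x_i=0$ if $u_i=0$. Choose $\tau_i\in(0,1)$ with $\tau_i\le t_i$, close enough to $\min(x_i,t_i)$ that
$$\sum_i\lambda_iu_i\,\mathrm{kl}(x_i|\tau_i)\le\sum_i\lambda_iu_i\,\mathrm{kl}_+(x_i|t_i)+\kappa.\tag{7}$$

**Points.** A point is a pair $(g,q)$, with a chain $g\in\{1,2,3\}$ and a position $q\in\mathbb Z$. Put $(N_1,N_2,N_3)=(N,1,0)$, with $N\ge2$ chosen below. All four clean spaces equal
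$$\mathcal X=\{(g,q):1\le q\le N_g\}.$$
For both samples and features, the source outliers are the points $(g,0)$ and the target outliers are the points $(g,N_g+1)$. The shift $S(g,q)=(g,q+1)$ is a bijection from the source points to the target points. Let $D_1=\{(1,q):1\le q\le N-1\}$ and $D_2=S(D_1)$.

**Clean weights.** We take $\mu_1^a=\mu_2^a=\mu^a$. On chain 1, let $\mu^a(1,q)$ be proportional to $(\tau_2^a/\tau_1^a)^q$, with $\mu^a(D_1)=\tau_1^a$. Then $\mu^a(D_2)=\tau_2^a$, and $S$ maps $\mu^a(\cdot|D_1)$ to $\mu^a(\cdot|D_2)$. The weights are monotone in $q$, so chain 1 has mass at most $\frac N{N-1}\max_k\tau_k^a$. Fix $N$ so that this is less than one for both $a$, and put the remaining mass on $(2,1)$.

**Outlier weights.** Define $\bar\gamma^a$ on the graph of $S$ as follows.

| Pairs | Total mass | Distribution |
|---|---|---|
| From $D_1$ to $D_2$ | $w_a$ | $\mu^a$ conditioned on $D_1$ |
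| From $\mathcal X\setminus D_1$ to target outliers | $u_1^a-w_a$ | $\mu^a$ conditioned on $\mathcal X\setminus D_1$ |
| From source outliers to $\mathcal X\setminus D_2$ | $u_2^a-w_a$ | $\mu^a$ conditioned on $\mathcal X\setminus D_2$ |
| From $(3,0)$ to $(3,1)$ | $1-u_1^a-u_2^a+w_a$ | point mass |

The four masses are nonnegative and sum to one. Let $\eta_i$ be $\bar\gamma_i$ conditioned on the outliers, or any law on the outliers if $u_i=1$. Delete the points of zero $\widetilde\mu_i$-weight. They carry no mass under $\bar\gamma$, because $\varepsilon_i=0$ forces $u_i=1$. By (F1),
$$\mathrm{KL}(\bar\gamma_i|\widetilde\mu_i)=\mathrm{kl}(u_i|\alpha_i)+u_i\,\mathrm{kl}(x_i|\tau_i).\tag{8}$$

**Interactions.** Fix an injection $\ell:\{1,2,3\}^2\times\mathbb Z\to\mathbb N$. For a sample $(g,q)$ and a feature $(g',q')$, put
$$\zeta\big((g,q),(g',q')\big)=T\,\ell(g,g',q-q')+(j^{1/p}+c^{1/p})\,q.$$
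Start from $\xi_1=\zeta+j^{1/p}$ and $\xi_2=\zeta$. The map $(x,x')\mapsto(Sx,Sx')$ pairs source entries with target entries one to one, and paired entries differ by $c^{1/p}$. In each pair that involves an outlier, choose an entry with an outlier index and reset it to the value of its partner. No clean entry changes.

The transport cost of $\bar\gamma$ is now $w_sw_fc$. Together with (7) and (8), this proves part 2.

**Rigidity.** Call a quadruple an *$n$-shift* if its sample pair and its feature pair both lie on the graph of $S^n$, where $n\in\mathbb Z$. The two values of $\ell$ in a quadruple agree exactly when it is an $n$-shift for some $n$. The cost of any other quadruple tends to infinity with $T$.

Consider alignments $\gamma_T\to\gamma$ with bounded transport costs, along a sequence $T\to\infty$. Every quadruple in $\operatorname{supp}\gamma^s\times\operatorname{supp}\gamma^f$ is then a shift. Since this set is a product, $\gamma^s$ and $\gamma^f$ lie on the graph of $S^n$ for one common $n$.

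A clean $n$-shift costs $|n(j^{1/p}+c^{1/p})-j^{1/p}|^p$, independently of $T$. This is at least $j$ for $n\le0$ and at least $c$ for $n\ge1$. For $n\ge1$, the clean pairs on the graph of $S^n$ lie in $D_1\times D_2$. The KL terms are continuous on the finite simplices. By (F2), any clean alignments $\gamma_T$ whose limit has $n\ge1$ therefore satisfy
$$\liminf E_T(\gamma_T)\ge c+\sum_i\lambda_i\log(1/\tau_i)\ge j'.\tag{9}$$
If the limit has $n\le0$, then $\liminf E_T(\gamma_T)\ge j$. The identity couplings give $J_T\le j$. Applying the two lower bounds to convergent subsequences of clean minimizers proves part 1.

**Optimal contaminated alignments.** Under the hypothesis of part 3, let $\gamma_T\to\gamma$ be minimizers of $\widetilde E_T$, and let $n$ be the shift of $\gamma$.

Every pair within a chain that contains an outlier has a positive shift. If $n\le0$, then $\gamma$ is therefore carried by clean points, and (F2) gives $\liminf\widetilde J_T\ge j+L$. This contradicts part 2, so $n\ge1$.

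If $\gamma^a(\mathcal X\times\mathcal X)=0$ for some $a$, then (F1) and Lemma 1 give $\liminf\widetilde J_T\ge\Phi(\infty)$. This also contradicts part 2.

Hence the clean parts $\gamma_T^\circ$ exist for large $T$ and converge to $\gamma^\circ$, which has shift $n\ge1$. By (9), $\liminf E_T(\gamma_T^\circ)\ge j'$. Every sequence of minimizers has a convergent subsequence, so part 3 follows. ∎

### Robustness of the value and of the alignments

*Proof of Theorem 2.* The upper bound is $\widetilde A\ge\beta A$ from Theorem 1. The lower bound follows from Lemma 3, since $E(\gamma^\circ)\ge J$ and $\Phi$ is nondecreasing. The region between the two bounds is closed because $\Phi$ is continuous.

**Filling the region.** Apply Lemma 4 with $j'=j$. For fixed $T$, move the outlier entries of $\xi_1$ continuously to $-\infty$ and those of $\xi_2$ to $+\infty$. The contaminated value is $1$-Lipschitz in $C$ for the uniform norm, so it varies continuously. It starts at or below $\Phi(j)+\kappa$ and tends to $J_T+L$ by Theorem 1. It therefore takes every intermediate value. Let $T\to\infty$ and then $\kappa\to0$.

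**One contaminated marginal.** By symmetry, let $i=(1,s)$ and write $u=u_1^s$. The other three coordinates must equal one, so $w_s=u$ and $w_f=1$. The objective in (3) becomes
$$\lambda_1\mathrm{kl}(u|\alpha_i)+\lambda_2\mathrm{kl}_+(u|t_2^s)+u\Big(c+\lambda_1\log\frac1{t_1^s}\Big)+\sum_k\lambda_k\log\frac1{t_k^f}.$$
The derivative of $r\mapsto\mathrm{kl}_+(u|e^{-r})$ is $\max(u-e^{-r},0)/(1-e^{-r})\le u$. It is thus optimal to assign all of $J$ to $t_2^s$, which gives $t:=t_2^s=A^{1/\theta_2}$.

If $t\ge\alpha_i$, the choice $u=\alpha_i$ gives zero. If $t<\alpha_i$, any $u<t$ is worse than $u=t$. On $[t,1]$ we have $\mathrm{kl}_+=\mathrm{kl}$, and (5) gives (4). ∎

*Proof of Corollary 1.* The measure $\mu_i\wedge\mu_i'$ has mass at least $\alpha_i$. Its normalization $\mu_i^0$ satisfies $\alpha_i\mu_i^0\le\mu_i$ and $\alpha_i\mu_i^0\le\mu_i'$. Both pairs are therefore contaminations of one clean pair, whose value we call $J_0$. By Theorem 1, $U$ and $U'$ lie in an interval of length $\Lambda\sum_i\varepsilon_i^{\theta_i}$. By Theorem 2, $J_0\ge J-L$ and $J'\ge\Phi(J_0)$.

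For sharpness, the preceding proof gives one clean pair with two contaminations whose values approach $j+L$ and $\Phi(j)$. Place their outliers on disjoint subsets of common ground sets, and fill in the unused entries arbitrarily. The weights then differ by $\varepsilon_i$ in total variation. ∎

*Proof of Theorem 3.* By Theorem 2, every minimizer satisfies $\widetilde E(\gamma)\le J+L$.

*Part 1.* Lemma 3 gives $\Phi(E(\gamma^\circ))\le J+L$, and the claim follows from the definition of $\Psi$.

*Part 2.* By Lemma 1, $\Psi(j+L)\ge j+L>j$. Choose $j'$ with $\max(j,y)<j'<\Psi(j+L)$. Parts 2 and 3 of Lemma 1 give $\Phi(j')<\min(j+L,\Phi(\infty))$. Apply Lemma 4 with $\kappa$ small enough that its part 3 holds and $j'-\kappa\ge y$.

*Part 3.* We have $\widetilde E(\gamma)/\Lambda\le-\log(\beta A)$. The outer inequality of (6) gives $\beta A\le\beta A^\circ+R$, so $U^\circ-U=\Lambda(A-A^\circ)\le\Lambda R/\beta$. The first inequality of (6), with $A^\circ\le A$, gives
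$$0\ge(1-v)\log(1-v)+v\log\frac{v\beta A}R\ge-v+v\log\frac{v\beta A}R.$$
Hence $v\le eR/(\beta A)$. ∎

*Proof of Corollary 2.* By Lemma 1, $\Psi(J+L)<\infty$ if and only if $J+L<-\Lambda\log B$, that is, $\beta A>B$. In that case, apply part 1 of Theorem 3. Otherwise, apply part 2 with $j=J$ and $y\to\infty$. ∎
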